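# The asymmetric VPN tree problem: tight bounds on Branch-and-Cut trees for the cut-set formulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Branch-and-Cut approach of Diarrassouba, Liguori and Mahjoub to the asymmetric VPN tree problem. In their cut-set formulation, *core variables* select a connected subgraph of a network with $n$ routers, and *assignment variables* attach the clients to it. We determine how many leaves a search tree needs, in the worst case, to prove the lower bound $\mathrm{OPT}/\alpha$. As cuts we allow every locally valid inequality in the core variables, and every globally valid inequality that involves at most half of the assignment variables of each client. Up to a factor $O(n^2)$, the answer is $2^{\Theta(n/\alpha^2)}$ for branching on single variables, and $2^{\Theta(n/\alpha^3)}$ when arbitrary branching on the core variables is also allowed. The first bound is already attained with the original inequalities. For these inequalities, variable branching and a fixed number $k\ge3$ of clients, we also find a sharp threshold: polynomially many leaves certify the ratio $2-2/k$, while every smaller fixed ratio needs exponentially many in the worst case.

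*Keywords:* Asymmetric VPN tree, Branch-and-Cut, tree size, lower bound.

## 1 Introduction

An instance of the VPN tree problem consists of a connected graph $G=(V,E)$ on $n$ routers and a set $P$ of clients, each attached to one router. In the hose model, client $p$ may send at most $b_p^+$ and receive at most $b_p^-$ units of traffic. One looks for a tree joining the clients, with the least total bandwidth that supports all such traffic. The *asymmetric* problem (AVPNTP), in which $\sum_p b_p^+\ne\sum_p b_p^-$, is NP-hard [2].

Diarrassouba, Liguori and Mahjoub [1] give a cut-set formulation for the AVPNTP, strengthen it with three classes of inequalities, and solve it by Branch-and-Cut. They mention the search for further valid inequalities as a direction for future work.

We determine how much two very large families of inequalities can help. *Core cuts* are all inequalities in the variables describing the connected core, including those valid only at one node of the search tree. *Sparse cuts* are all globally valid inequalities with at most $n/2$ assignment variables of each client. The table gives the best ratio between the optimum and the proved lower bound that $N$ leaves can guarantee on all instances, for $n^3\le N\le2^n$.

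| Branching | Cuts | Best ratio |
|---|---|---|
| single variables | those of [1] | $\Theta((n/\log N)^{1/2})$ |
| single variables | all core and sparse cuts | $\Theta((n/\log N)^{1/2})$ |
| single variables, or any partition of the cores | all core and sparse cuts | $\Theta((n/\log N)^{1/3})$ |

Thus, under variable branching, even a complete description of the connected subgraph polytope improves the worst-case ratio by at most a constant factor. Stronger branching changes the exponent, but a polynomial gap remains for trees of polynomial size. The experiments of [1] keep the number of clients fixed, and we treat this regime separately, for the inequalities of [1].

The closest earlier work concerns linear relaxations. Gupta *et al.* [2] reduce the AVPNTP to connected facility location and give a rooted relaxation with constant integrality gap; see also Swamy and Kumar [3]. Gollowitzer and Ljubić [4] show that a formulation which only imposes connectivity between open facilities can have a gap linear in the number of facilities. We borrow from them the idea of spreading a client thinly over many facilities. Exponential lower bounds for variable branching go back to Jeroslow [5]. For general disjunctions they were obtained, on other problems, by Dadush and Tiwari [6] and by Dey *et al.* [7]. Basu *et al.* [8] study the effect of sparsity on tree size. We know of no earlier bounds on tree size for the formulation of [1].

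Section 2 recalls the formulation and defines the search trees. Sections 3 and 4 prove the lower and upper bounds. Section 5 deals with a fixed number of clients, and Section 6 concludes.

We write $d$ for hop distance in $G$ and $B(v,\rho)=\{u:d(u,v)\le\rho\}$. Distances from a client are measured from its router. The set of edges leaving $S$ is $\delta(S)$. For a vector $a$ we put $a(S)=\sum_{i\in S}a_i$, and for a number $t$ we put $t^+=\max\{t,0\}$. Asymptotic notation hides absolute constants.

## 2 AVPNTP formulation and search trees

Let $\hat B=\min\{\sum_p b_p^+,\sum_p b_p^-\}$. We assume $\hat B>0$, the other case being trivial. Put $w_p=(b_p^++b_p^-)/\hat B$ and $W=w(P)$. After division by $\hat B$, the formulation of [1] minimizes

$$z(E)+\sum_{p\in P}\sum_{v\in V}w_p\,(1+d(p,v))\,x_{pv}\tag{1}$$

over the integer points of the polytope $\mathcal R_2$ given by $0\le x,y,z\le1$ and

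$$x_p(V)\ge1\qquad(p\in P),\tag{2a}$$

$$x_{pv}\le y_v,\quad z_e\le y_v\qquad(p\in P,\ v\in V,\ e\in\delta(v)),\tag{2b}$$

$$z(\delta(S))\ge y_u+y_v-1\qquad(S\subset V,\ u\in S,\ v\notin S).\tag{2c}$$

We call these integer points *solutions*, and $Q$ is their convex hull. In a solution, $(y,z)$ describes a connected subgraph, the *core*. The optimum is

$$\mathrm{OPT}=\min_S\Big\{|S|-1+W+\sum_pw_p\,d(p,S)\Big\},$$

where $S$ ranges over the nonempty connected vertex sets. The valid inequalities added in [1] are

$$z(E)\ge y(V)-1,\tag{3}$$

$$x_{pv}\ge y_v-z_e\qquad(\delta(v)=\{e\}),\tag{4}$$

$$z(T)\le y(V)-1\qquad(T\text{ a spanning tree of }G).\tag{5}$$

Each node $\nu$ of a search tree carries a set $I_\nu$ of solutions. The root carries all of them, and the children of $\nu$ partition $I_\nu$. A *variable branching* fixes one variable to $0$ or to $1$. A *core branching* partitions $I_\nu$ by an arbitrary rule depending only on $(y,z)$.

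The *bound* of $\nu$ is the minimum of (1) over $\mathcal R_2$, subject to the variable fixings leading to $\nu$ and to any number of cuts. It is $+\infty$ if this program is infeasible. We consider two kinds of cuts.

- A *core cut* is an inequality in $(y,z)$ valid for $I_\nu$. Examples are (3), (5) and the inequalities defining a branch of a disjunction in $(y,z)$.
- A *sparse cut* is an inequality valid for $Q$ in which, for each $p$, at most $n/2$ variables $x_{pv}$ have a nonzero coefficient. It may involve all clients and all of $y$ and $z$. An example is (4).

A *basic tree* uses variable branchings and the cuts (3)–(5). A *variable tree* uses variable branchings, core cuts and sparse cuts. A *core tree* may also use core branchings. A tree *certifies* the ratio $\alpha\ge1$ if every leaf has bound at least $\mathrm{OPT}/\alpha$. Any run that uses these operations to prove its incumbent $\alpha$-approximate produces such a tree.

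We use the following classical result.

**Theorem 2.1 (Goemans and Bertsimas [9])** *Let $\emptyset\ne R\subseteq V$, and let $z\ge0$ satisfy $z(\delta(S))\ge1$ whenever $S$ separates two vertices of $R$. Then some tree of $G$ containing $R$ has at most $(2-2/|R|)\,z(E)$ edges.*

## 3 Lower bounds

**Theorem 3.1** *Let $\alpha\ge1$ and $n\ge6030\alpha$. There is an AVPNTP instance with identical client thresholds, whose graph $G$ is a tree on $n$ routers, such that*

(i) *every variable tree certifying $\alpha$ has $2^{\Omega(n/\alpha^2)}$ leaves;*

(ii) *every core tree certifying $\alpha$ has $2^{\Omega(n/\alpha^3)}$ leaves.*

### 3.1 The instance

Put $L=\lceil200\alpha\rceil$ and $k=\lfloor n/(10L)\rfloor$. Then $k\ge3$ and $k=\Omega(n/\alpha)$. Start with a router $r$. For $p=1,\dots,k$, attach to $r$ a path with $L$ edges. To its far end attach client $p$ and a set $F_p$ of $L$ pendant routers. These $2L$ new routers form *leg* $p$. The remaining routers form a set $U$ of pendant neighbours of $r$, and $|U|\ge3n/4$.

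Take $b_p^+=1$ and $b_p^-=k-1$. The instance is asymmetric and $w_p=1$. Each of the $kL$ path edges has clients on both sides. Either it is in the core, or the core lies on one side and a client on the other side pays for it in (1). Hence $\mathrm{OPT}\ge kL$.

A *standard solution* is given by a subset of $U$ and a *state* $\sigma_p\in\{r\}\cup F_p$ for each client. Its core is the subtree induced by $r$, the chosen subset of $U$, and all legs $p$ with $\sigma_p\neq r$. Client $p$ is assigned to $\sigma_p$ only.

Let $\mu_\beta$ be the following product distribution on standard solutions. Each router of $U$ is chosen with probability $16k/n$. Each $\sigma_p$ equals $r$ with probability $1-\beta$, and is otherwise uniform in $F_p$.

### 3.2 Fractional points at a leaf

**Lemma 3.2** *Let $Y$ be a sum of independent $0/1$ random variables, and let $A$ be an event of probability at least $1/N$. Then*

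$$\tfrac12\mathbb E[Y]-\ln N\le\mathbb E[Y\mid A]\le2\,\mathbb E[Y]+\ln N.$$

**Proof.** By Jensen's inequality and independence,

$$e^{\pm\mathbb E[Y\mid A]}\le N\,\mathbb E[e^{\pm Y}]\le N\exp\big((e^{\pm1}-1)\mathbb E[Y]\big).$$

Now use $e-1\le2$ and $1-1/e\ge1/2$. ∎

Let $\pi$ be a distribution on the standard solutions in $I_\nu$, with mean $(\bar x,\bar y,\bar z)$. Let $F_p^\nu$ be the set of $v\in F_p$ such that $x_{pv}$ is not fixed to $0$ at $\nu$. Call $p$ *cheap* if $\bar y(F_p^\nu)\ge1$.

**Lemma 3.3** *Suppose that $\bar y(U\setminus D)\ge k$ for all $D\subseteq V$ with $|D|\le n/2$, and that $m$ clients are not cheap. Then the bound of $\nu$, with all core and sparse cuts, is at most $\bar z(E)+2k+Lm$.*

**Proof.** If $p$ is cheap and none of its variables is fixed to $1$, put $x_{pv}=\bar y_v/\bar y(F_p^\nu)$ on $F_p^\nu$ and $x_{pv}=0$ elsewhere. For all other clients put $x_p=\bar x_p$. If a cheap client has $x_{pv}$ fixed to $1$, then $v\in F_p$, since $\bar y(F_p)>0$. So every cheap client pays $2$, and every other client pays at most $L+1$.

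The point $(x,\bar y,\bar z)$ satisfies (2a), (2b) and the fixings. It satisfies (2c) and all core cuts because $(\bar y,\bar z)$ is an average of cores of solutions in $I_\nu$.

Consider a sparse cut, and let $D_p$ be the set of $v$ such that $x_{pv}$ appears in it. It suffices to construct a random solution whose mean agrees with our point on $y$, on $z$, and on the $x_{pv}$ with $v\in D_p$. This solution need not lie in $I_\nu$.

Put $r$ in the core and draw the legs as in $\pi$. Each client $p$ picks a router $u_p\in U\setminus D_p$, choosing $u$ with probability $\bar y_u/\bar y(U\setminus D_p)\le\bar y_u/k$. The picked routers join the core. A given $u\in U$ is picked with probability at most $\bar y_u$. If it is not picked, add it with the probability that brings its total to exactly $\bar y_u$. The induced subtree has mean $(\bar y,\bar z)$.

Finally, assign $p$ to $u_p$, and also to each core router $v\in D_p$ with probability $x_{pv}/\bar y_v$. Since (2a) permits several assignments, this is a solution, and it has the required mean. ∎

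### 3.3 Proof of Theorem 3.1

Take a tree with $N$ leaves that certifies $\alpha$. We may assume $\ln N\le k$, since otherwise both claims hold. Let $\beta=1/2$ for (i) and $\beta=16/L$ for (ii). Some leaf $\nu$ has $\mu_\beta(I_\nu)\ge1/N$. Let $\pi$ be $\mu_\beta$ conditioned on $I_\nu$.

If $|D|\le n/2$, then $|U\setminus D|\ge n/4$. Lemma 3.2 therefore gives

$$\bar y(U\setminus D)\ge2k-\ln N\ge k,\qquad \bar y(U)\le32k+\ln N\le33k.\tag{6}$$

(i) On standard solutions, each variable depends on at most one of the independent choices. So $\pi$ is a product distribution, in which $\sigma_p$ is restricted to some set $A_p$, and $\prod_p\mu_\beta(\sigma_p\in A_p)\ge1/N$. At most $\ln N/\ln(4/3)\le4\ln N$ clients have $\mu_\beta(\sigma_p\in A_p)\le3/4$.

For each other client, $A_p$ contains $r$ and more than $L/2$ routers of $F_p$. Reweight its state within $A_p$ so that $\sigma_p\ne r$ has probability $2/L$. The new distribution is still supported on $I_\nu$ and satisfies (6). The client is now cheap, and its leg contributes $4$ to $\bar z(E)$. Any leg contributes at most $2L$, so Lemma 3.3 yields

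$$kL/\alpha\le33k+4k+2k+3L\cdot4\ln N.$$

As $39k\le kL/(2\alpha)$, we get $\ln N\ge k/(24\alpha)=\Omega(n/\alpha^2)$.

(ii) Suppose $p$ is not cheap, that is, $\pi(\sigma_p\ne r)\,|F_p^\nu|<1$. Let $\mathcal E_p$ be the event $\sigma_p\ne r$ if $|F_p^\nu|\ge L/2$, and the event $\sigma_p\in F_p\setminus F_p^\nu$ otherwise. In both cases

$$\mu_\beta(\mathcal E_p)\ge8/L,\qquad\pi(\mathcal E_p)\le2/L.$$

These events are independent under $\mu_\beta$. If there are $m$ of them, Lemma 3.2 gives $4m/L-\ln N\le2m/L$, so $m\le(L/2)\ln N$.

By the same lemma, the expected number of legs in the core under $\pi$ is at most $32k/L+\ln N$. Lemma 3.3 now yields

$$kL/\alpha\le33k+(64k+2L\ln N)+2k+\tfrac12L^2\ln N\le99k+L^2\ln N.$$

As $99k\le kL/(2\alpha)$, we get $\ln N\ge k/(2\alpha L)=\Omega(n/\alpha^3)$. ∎

**Remark 3.4** The facet results of [1] assume that $G$ has a cycle. For $n\ge12060\alpha$, Theorem 3.1 also holds with a 2-connected graph. Take the instance for $2\alpha$ and join all routers at distance two. The optimum drops by a factor of at most two, while the points constructed above remain feasible and cost no more.

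## 4 Upper bounds

Both exponents in Theorem 3.1 are best possible, for all graphs and thresholds.

**Theorem 4.1** *For every instance and every $\alpha\ge1$, the ratio $\alpha$ is certified by*

(i) *a basic tree with $O(n^2)\,2^{O(n/\alpha^2)}$ leaves, which branches only on $y$ and uses no cut other than (3);*

(ii) *a core tree with $O(n^2)\,2^{O(n/\alpha^3)}$ leaves, which uses only core cuts and disjunctions of the form $y(Y)\le0\,\vee\,y(Y)\ge1$.*

Put $\Lambda=\mathrm{OPT}/\alpha$ and $\alpha_0=(24\cdot1536)^4$. We first dispose of two easy cases.

If $\alpha<\alpha_0$, branch on every $y_v$. This gives $2^n=2^{O(n/\alpha^3)}$ leaves. At a feasible leaf the support of $y$ is connected, by (2b) and (2c), so (3) makes the bound at least $\mathrm{OPT}$. If $W\ge\Lambda$, the root already has bound at least $\Lambda$.

For the rest of the proof, $\alpha\ge\alpha_0$ and $W<\Lambda$. Since $\mathrm{OPT}\le n+W$, this implies $\mathrm{OPT}\le2n$.

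### 4.1 A branching procedure

For $X\subseteq V$ and an integer $s\ge1$, put $\tau=\Lambda/s$. Fix an order of $V$. The procedure $\mathrm{Scan}(X,s)$ has two steps.

1. Branch on the variables $y_v$ in order until one of them, say $y_r$, is fixed to $1$. Put $R=\{r\}$.
2. While $|R|\le\lceil\tau\rceil$ and some unfixed $v\in X$ has $d(v,R)>2s$, branch on the first such $v$. In the child with $y_v=1$, add $v$ to $R$.

Call a leaf *open* if $1\le|R|\le\lceil\tau\rceil$. At an open leaf, $y_v=0$ for all $v\in X$ with $d(v,R)>2s$.

**Lemma 4.2** *Every leaf that is not open has bound at least $\Lambda$. For every $\lambda\ge1$, there are at most $3n^2\lambda^\tau e^{|X|/\lambda}$ leaves. If $\tau\le1$, there are at most $3n^2$.*

**Proof.** The leaf $y=0$ is infeasible. At any other leaf that is not open, $|R|=\lceil\tau\rceil+1\ge2$ and the balls $B(v,s)$, $v\in R$, are disjoint. So the cuts $\delta(B(v,i))$, for $v\in R$ and $0\le i<s$, are disjoint. By (2c) each has $z$-value at least $1$. Hence $z(E)\ge s\tau=\Lambda$.

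A leaf other than $y=0$ is determined by $r$ and the set $R\setminus\{r\}\subseteq X$. The number of leaves is thus at most

$$1+n\sum_{i\le\lceil\tau\rceil}\binom{|X|}{i}\le1+n(n+1)\sum_{i<\tau}\binom{|X|}{i}.$$

The last sum is at most $\lambda^\tau(1+1/\lambda)^{|X|}$, and it equals $1$ if $\tau\le1$. ∎

### 4.2 Choice of the scale

Let $\varphi(\rho)$ be the optimum when each client travels a distance $\rho$ for free:

$$\varphi(\rho)=\min_{S\text{ connected}}\Big\{|S|-1+\sum_pw_p\,(d(p,S)-\rho)^+\Big\}.$$

An *$s$-packing* is a vector $\omega$ with $0\le\omega\le w$ such that $\omega(P_v)\le1$ for all $v\in V$, where $P_v=\{p:d(p,v)\le8s\}$. Its *value* is $\omega(P)$. The next proof uses the familiar selection of disjoint tight constraints from facility location, as in [10].

**Lemma 4.3** *If $M$ is the largest value of an $s$-packing, then $\varphi(24s)\le\varphi(96s)+192sM$.*

**Proof.** Put $\rho=24s$ and let $\omega$ have value $M$. Call $v$ *tight* if $\omega(P_v)=1$. Take a maximal set $K$ of tight routers whose sets $P_v$ are disjoint. Then $|K|\le M$, and every tight router is within $16s$ of $K$. By optimality of $\omega$, a client with $\omega_p<w_p$ is within $8s$ of a tight router, hence within $\rho$ of $K$.

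Let $S$ attain $\varphi(4\rho)$. For each $v\in K$, extend $S$ by $\min\{d(v,S),5\rho\}$ steps along a shortest path towards $v$. The resulting set $S'$ is connected, and $|S'|\le|S|+5\rho M$.

Suppose $d(p,v)\le\rho$ for some $v\in K$. Either $v\in S'$, or

$$d(p,S')\le\rho+d(v,S)-5\rho\le d(p,S)-3\rho.$$

In both cases $(d(p,S')-\rho)^+\le(d(p,S)-4\rho)^+$. For any remaining client, the left side exceeds the right by at most $3\rho$. These clients have $w_p=\omega_p$, so their total weight is at most $M$. Therefore $\varphi(\rho)\le\varphi(4\rho)+8\rho M$. ∎

Put $s_0=\lfloor\alpha/100\rfloor$, so that $s_0\ge\alpha/200$.

**Lemma 4.4** *There is an integer $s\ge1$ for which one of the following holds.*

(a) *$\varphi(24s)\ge\mathrm{OPT}/2$ and $s\ge\min\{\Lambda,\alpha^{3/2}s_0\}$.*

(b) *$s=\theta^2s_0<\Lambda$ with $1\le\theta<\alpha^{3/4}$, and some $s$-packing has value $M\ge\mathrm{OPT}/(1536\,\theta s)$.*

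**Proof.** We have $\varphi(24s_0)\ge\mathrm{OPT}-(24s_0+1)W\ge\frac34\mathrm{OPT}$. Let $s_j=4^js_0$, and let $J\ge0$ be the first index with $2^J\ge\alpha^{3/4}$ or $s_J\ge\Lambda$. If $\varphi(24s_J)\ge\mathrm{OPT}/2$, then (a) holds with $s=s_J$.

Otherwise $\varphi$ drops by more than $\mathrm{OPT}/4$ between $24s_0$ and $24s_J$. So some $j<J$ satisfies

$$\varphi(24s_j)-\varphi(96s_j)\ge2^{-j}\,\mathrm{OPT}/8.$$

By Lemma 4.3, (b) holds with $s=s_j$ and $\theta=2^j$. ∎

### 4.3 Proof of Theorem 4.1

Take $s$ from Lemma 4.4 and put $\tau=\Lambda/s$.

**Case (a).** We use $\mathrm{Scan}(V,s)$ for both parts. Consider a feasible point at an open leaf. By Theorem 2.1, some connected set $S\supseteq R$ has $|S|-1\le2z(E)$. Since $y$ vanishes beyond distance $2s$ from $R$, client $p$ pays at least $w_p(d(p,S)-2s)^+$. So the bound is at least $\varphi(24s)/2\ge\mathrm{OPT}/4\ge\Lambda$.

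If $s\ge\Lambda$, there are at most $3n^2$ leaves. Otherwise $\tau\le400n/\alpha^{7/2}$, and Lemma 4.2 with $\lambda=\alpha^3$ gives at most

$$3n^2\exp(3\tau\ln\alpha+n/\alpha^3)=3n^2\,2^{O(n/\alpha^3)}$$

leaves.

**Case (b).** Here $\tau>1$, and the packing $\omega$ has value

$$M\ge\frac{\alpha\tau}{1536\,\theta}\ge24\tau.\tag{7}$$

A *net* of a connected graph is a maximal set of vertices at pairwise distance greater than $2s$. Every vertex is within $2s$ of the net. If the graph has $h$ vertices, the net has at most $\max\{1,h/s\}$ points. Indeed, when it has two or more, the balls of radius $s$ around them are disjoint and each has more than $s$ vertices.

Let $f_1,\dots,f_m$ be a net of $G$. As $s<\Lambda\le n$, we have $m\le n/s$. Partition the clients into *clusters* $1,\dots,m$, so that those of cluster $i$ are within $2s$ of $f_i$. The *mass* $a_i$ of cluster $i$ is its total $\omega$-weight. Then $a_i\le1$, and so $M=\sum_i a_i\le m$. We will use the following observation.

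$(\ast)$ If $y$ vanishes on $B(f_i,3s)$, the clients of cluster $i$ pay at least $sa_i$ in (1). If this happens for clusters of total mass at least $\tau$, the cost is at least $\Lambda$.

*Part (i).* Put $\kappa=n/(sM)\ge1$. If $v\in B(f_i,4s)$, then cluster $i$ is contained in $P_v$. Hence

$$\sum_ia_i\,|B(f_i,4s)|\le n.$$

Discard the clusters with $a_i<1/(4\kappa)$ and those with $|B(f_i,4s)|>4\kappa s$. Each of these two groups has mass at most $M/4$. By (7), we can choose among the remaining clusters a minimal set $T$ of mass at least $3\tau$. Its mass is at most $3\tau+1\le4\tau$, so $|T|\le16\kappa\tau$.

For each $i\in T$ there is a radius $\rho_i\in\{3s+1,\dots,4s\}$ whose sphere $\{v:d(f_i,v)=\rho_i\}$ has at most $4\kappa$ routers. Let $X$ be the union of these spheres, so that $|X|\le64\kappa^2\tau$. By Lemma 4.2 with $\lambda=\kappa^2$, the number of leaves of $\mathrm{Scan}(X,s)$ is at most

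$$3n^2\exp(2\tau\ln\kappa+64\tau)\le3n^2e^{64\kappa\tau}.$$

Moreover, (7) gives $\kappa\tau\le1536\,n/(\theta s_0\alpha)=O(n/\alpha^2)$.

It remains to check an open leaf. Clusters with $d(f_i,R)\le6s$ lie in $\bigcup_{v\in R}P_v$, so their mass is at most $|R|\le2\tau$. The other clusters of $T$ have mass at least $\tau$. For each of them, every router of the chosen sphere is more than $2s$ from $R$, so $y$ vanishes on the sphere. By (2b), $z(\delta(B(f_i,\rho_i)))=0$. Since $y_r=1$ and $r$ is outside this ball, (2c) forces $y$ to vanish on the whole ball. By $(\ast)$, the bound is at least $\Lambda$.

*Part (ii).* Call a core *small* if it has fewer than $\Lambda+1$ routers. It *hits* cluster $i$ if it meets $B(f_i,3s)$. A net of a small core has at most $2\tau$ points, and all clients of hit clusters are within $7s$ of this net. So the clusters hit by a small core have mass at most $2\tau$.

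We now use a standard random covering argument. Put $u=M/(2m)\le1/2$ and give cluster $i$ exactly $\lfloor a_i/u\rfloor$ tokens. There are at least $m$ tokens. Let $q=\lceil\tau/u\rceil$. By (7),

$$q\le4m\tau/M\le m/6.$$

The clusters hit by a given small core own at most $2q$ tokens. A uniformly random set of $q$ tokens avoids them with probability at least

$$\Big(1-\frac{2q}{m-q}\Big)^q\ge\Big(1-\frac{3q}{m}\Big)^q\ge e^{-6q^2/m}.$$

Draw $\lceil me^{6q^2/m}\rceil$ such sets independently. There are at most $2^m$ possible sets of hit clusters, and $2^me^{-m}<1$. Hence there is an outcome in which, for every small core, some drawn set has no token of a hit cluster. By (7),

$$\frac{q^2}{m}\le\frac{16n}{\theta^2s_0}\Big(\frac{1536\,\theta}{\alpha}\Big)^2=O(n/\alpha^3).$$

For each drawn set, let $Y$ be the union of the balls $B(f_i,3s)$ over the clusters owning its tokens. These clusters have mass at least $qu\ge\tau$. Branch on $y(Y)\le0\,\vee\,y(Y)\ge1$ for each $Y$ in turn, always continuing in the second child. Each first child has bound at least $\Lambda$ by $(\ast)$. The last node contains no solution with a small core, so $z(E)\ge\Lambda$ is a core cut there. The tree has $O(n)\,2^{O(n/\alpha^3)}$ leaves. ∎

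**Corollary 4.5** *Let $n$ be sufficiently large and $n^3\le N\le2^n$. The best ratio that can be certified with at most $N$ leaves on all instances with $n$ routers is $\Theta((n/\log N)^{1/2})$ for basic trees and for variable trees. It is $\Theta((n/\log N)^{1/3})$ for core trees.*

**Proof.** Take $\alpha=c\,(n/\log_2N)^{1/j}$, with $j=2$ or $j=3$ respectively. For a large constant $c$, Theorem 4.1 gives a tree with $O(n^2)N^{1/4}\le N$ leaves. For a small constant $c$, either $\alpha<1$, or Theorem 3.1 gives an instance that needs more than $N$ leaves. ∎

## 5 A fixed number of clients

The instances of Section 3 have many clients. When their number is fixed, the integrality gap of the undirected Steiner relaxation becomes a threshold for the size of basic trees. Our example is a thickened version of the usual cycle example for that gap.

**Theorem 5.1** *Let $k\ge3$.*

(i) *Every instance with $k$ clients has a basic tree with at most $(n+1)^k$ leaves that certifies $2-2/k$.*

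(ii) *For every $1\le\alpha<2-2/k$ there are a constant $c>0$ and arbitrarily large instances with $k$ clients, in which $G$ has maximum degree $4$, such that every basic tree certifying $\alpha$ has at least $2^{cn}$ leaves.*

**Proof.** (i) For each client in turn, branch on its assignment variables until one is fixed to $1$. At a feasible leaf, $y=1$ on the set $R$ of chosen routers, and $|R|\le k$. Theorem 2.1 turns any feasible point at this leaf into a solution costing at most $2-2/k$ times as much.

(ii) Arrange $m=k\ell$ layers in a cycle, with $\ell\ge2$. Every $\ell$-th layer is a single router carrying a client. The other layers have two routers each. Join consecutive layers completely, and take the thresholds of Section 3.1. Then $n=2m-k$ and $w_p=1$.

The core and the paths joining the clients to it form a connected subgraph. This subgraph must cross at least $k-1$ of the $k$ segments between consecutive clients. So $\mathrm{OPT}\ge(k-1)\ell$.

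A *ring* is a solution whose core is a cycle through one router of each layer, each client being assigned to its own router only. Take a basic tree with $N$ leaves that certifies $\alpha$. We descend it while maintaining a set of *frozen* layers, each with a chosen router, such that all rings through the chosen routers belong to the current node. Initially only the $k$ single-router layers are frozen.

If the branching variable is constant on these rings, go to the child containing them. Otherwise go to the child with fewer leaves, and pick one of these rings in that child. The variable depends on at most two layers, and we freeze them according to this ring. The second case occurs at most $\log_2N$ times. So we reach a leaf with $f\le k+2\log_2N$ frozen layers.

Suppose $f\le m/3$. Let $(\bar x,\bar y,\bar z)$ be the average of the remaining rings. Keep its coordinates equal to $1$ and halve all the others. The resulting point $(x,y,z)$ satisfies (2a) and (2b). It also satisfies the fixings, since every fixed variable is constant on the remaining rings.

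A ring through $u\in S$ and $v\notin S$ crosses $\delta(S)$ at least twice. Therefore

$$z(\delta(S))\ge\Pr[u,v\text{ lie on the ring}]\ge\bar y_u+\bar y_v-1\ge y_u+y_v-1,$$

which is (2c).

We have $y(V)=(m+f)/2$ and $m/2\le z(E)\le y(V)$. There are at least $m-2f\ge f$ pairs of consecutive unfrozen layers. Each pair has four unfixed edges of value $1/8$, whose ends have value $1/4$. Raising these edges can add up to $1/2$ per pair without violating (2b). We do so until $z(E)=y(V)$, which gives (3).

There is no inequality (4), since no router has degree one. For (5), root the spanning tree at a router with $y_v=1$ and bound each $z_e$ by the $y$-value of its lower end.

The leaf thus has bound at most $k+(m+f)/2$. Comparing this with $\mathrm{OPT}/\alpha$, we conclude that either $f>m/3$ or

$$f\ge\Big(\frac{2-2/k}{\alpha}-1\Big)m-2k.$$

In both cases $\log_2N\ge cn$ for large $\ell$, where $c>0$ depends only on $k$ and $\alpha$. ∎

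## 6 Conclusion

We have determined the worst-case trade-off between tree size and certified ratio for the formulation of [1] with core and sparse cuts. The results are asymptotic, and the constants are large. The upper bounds assert that small trees exist. They do not account for the work of finding them, or of verifying the last core cut in Theorem 4.1(ii). The lower bounds do not cover symmetry reductions or general disjunctions involving $x$.

The restriction on the cuts cannot be dropped. Consider the valid inequalities

$$z(\delta(S))+x_p(V\setminus S)\ge y_v\qquad(p\in P,\ S\subset V,\ v\notin S).$$

Once some $y_r$ is fixed to $1$, the max-flow min-cut theorem shows that each client can send a unit flow to $r$ within the capacities $x_p$ and $z$. This yields the rooted relaxation of [2,3], so $n+1$ leaves certify a constant ratio. These inequalities are not sparse when $|S|<n/2$. By Theorem 3.1, any family of globally valid inequalities that achieves a constant ratio with polynomially many leaves, under the branchings considered here, must likewise contain inequalities involving more than half of the assignment variables of some client.
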